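# Choosing Seeds by Watching Spontaneous Adoption

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-activation independent cascade (SAIC) model of Sun, Chen, Yu and Chen, cascades occur even when nobody is seeded. We ask whether watching them is enough to choose $k$ seeds in an unknown $n$-node network. The learner knows the self-activation probabilities, all of which are at least $q>0$. The log of an unseeded campaign shows only which nodes self-activated and how many adoptions were credited to each.

For both boosted and boosted preemptive influence maximization, we determine the best approximation ratio obtainable from $O(k^D(n/\mathrm{OPT})\log n)$ independent logs, for fixed $q$ and any fixed integer $D\ge4$. With unlimited computation, this ratio is $\Theta(\min\{1,\sqrt{qD}\})$, with absolute constants. Its distance from $1$ is $\Theta((1-q)^D/\sqrt D)$, with constants depending only on $q$. A polynomial-time greedy algorithm attains the first bound. It also attains ratio $1-1/e-\varepsilon$ with $D=O(q^{-1}\log(1/\varepsilon))$.

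## 1 Introduction

Influence maximization asks for $k$ seed nodes from which a cascade reaches as many users as possible [10]. Sun et al. [15] observed that users also adopt on their own, and added such *self-activation* to the independent cascade model. They posed two seeding problems. *Boosted influence maximization* (BIM) counts all adopters. *Boosted preemptive influence maximization* (BPIM) counts the adopters that a seed reaches before any other source does. They gave $(1-1/e-\varepsilon)$-approximations for both problems, assuming that the network and its parameters are known.

Self-activation has another consequence: every campaign is a randomized experiment, in which nature picks the sources. An advertiser who cannot see the network may still learn who responded to the campaign directly, and how many adoptions trace back to each of them. The expectations of these referral counts are the *preemptive influence spreads* of [15]. Do such logs tell the advertiser whom to seed?

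For the classical objective they do not (Section 2.2). A node whose audience is always claimed early by other sources leaves no trace, however large that audience is. But self-activation continues during a seeded campaign, so this audience adds almost nothing to the node's value in BIM or BPIM. What the logs hide is therefore also discounted in the objective.

An obstacle remains. If all nodes self-activate with probability $q$, a given set of $k$ nodes does so together only once in $q^{-k}$ campaigns, and its value must be extrapolated. Roughly speaking, $k^D$ logs reveal the overlaps among up to $D$ seeds. We determine what this information is worth.

**Theorem 1.** *Let $q\in(0,1)$ and let $D\ge4$ be an integer. Suppose that the self-activation probabilities are known and at least $q$. For either BIM or BPIM, let $\alpha(q,D)$ be the best expected approximation ratio obtainable, with unlimited computation, from $O(k^D(n/\mathrm{OPT})\log n)$ logs (Definition 2). Then*
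$$\alpha(q,D)=\Theta\big(\min\{1,\sqrt{qD}\}\big)\qquad\text{and}\qquad 1-\alpha(q,D)=\Theta_q\!\left(\frac{(1-q)^D}{\sqrt D}\right).$$
*The constants in the first estimate are absolute. Those in the second depend only on $q$.*

Thus a constant ratio requires exponent $D=\Omega(1/q)$ as $q\to0$. For fixed $q$, the least exponent giving ratio $1-\varepsilon$ is
$$\frac{\ln(1/\varepsilon)-\frac12\ln\ln(1/\varepsilon)}{\ln(1/(1-q))}+O_q(1)\qquad(\varepsilon\to0).$$

Our contributions are:

- **(a)** Estimators, computed from logs, for a family of surrogate objectives. For BIM they use only the self-activated set and the total number of adopters.
- **(b)** A greedy algorithm, polynomial-time for fixed $q$ and $D$, with ratios $\Omega(\min\{1,\sqrt{qD}\})$ and $(1-1/e-\varepsilon)(1-(1-q)^{\lfloor D/2\rfloor-1})$. The ratio close to $1$ in Theorem 1 uses exhaustive search.
- **(c)** Impossibility results that complete Theorem 1. They hold on acyclic networks in which every self-activation probability equals $q$.

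All proofs are in the appendix.

### 1.1 Related Work

Our question is one of *optimization from samples*, introduced by Balkanski, Rubinstein and Singer [2]. They show that polynomially many samples, from any distribution, give no ratio better than $2^{-\Omega(\sqrt{\log n})}$ for polynomial-size coverage functions. They obtain constant ratios under bounded curvature, but our objectives can have curvature $1$. We borrow two of their ideas: subsampling a large pool of nodes, and hiding a good group among bad ones using the two parts of a signed combination of coverage functions.

Positive results for influence maximization from samples restrict the network or use richer data. Balkanski, Immorlica and Singer [1] assume a stochastic block model. Chen et al. [4] observe which elements are covered. Zhang et al. [17] treat arbitrary networks, under conditions on the seed distribution, and observe which nodes become active at each step. Eckles et al. [7] use edge queries or the identities of adopters. We allow arbitrary networks and observe no edges, no times, and no identities of adopters outside the self-activated set. To our knowledge, BIM and BPIM have not been studied from such data.

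Our analysis uses the reverse-reachable sets of Borgs et al. [3] and their preemptive version from [15]. The surrogates have the form of the non-oblivious coverage potentials of Filmus and Ward [8]. Recovering a union from low-order intersections is the approximate inclusion–exclusion problem of Linial and Nisan [11]. Cortez, Eichhorn and Yu [5, 6] use polynomial extrapolation and product weights under network interference, assuming outcomes of low degree. We make no such assumption. Analyzing estimators through duality and complex analysis follows work on population recovery [12, 14]. We also use inequalities of Newman [13] and of Szehr and Zarouf [16].

## 2 Model and Problem Definition

### 2.1 Propagation Model

An SAIC instance [15] is a directed graph on a set $V$ of $n\ge2$ nodes, with the following independent random choices. Each node $u$ joins the *self-activated set* $A$ with probability $q(u)$ and has a random self-activation delay. Each edge is live with a given probability and has a random propagation delay. As in [15], delay distributions are continuous, so ties have probability zero.

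The total delay from $u$ to $v$ is the self-activation delay of $u$ plus the delay of the fastest live path from $u$ to $v$. The *arrival list* $L(v)$ consists of the nodes with finite total delay to $v$, including $v$, in increasing order of that delay. The lists are independent of $A$.

Given seeds $S$, node $v$ becomes active if $L(v)$ meets $A\cup S$. It is then *credited* to the first member of $A\cup S$ in $L(v)$. The boosted spread $\sigma^B(S)$ is the expected number of active nodes. The boosted preemptive spread $\rho^B(S)$ is the expected number of nodes credited to $S$.

We write $f$ for $\sigma^B$ in BIM and for $\rho^B$ in BPIM. For $1\le k\le n$, put $\mathrm{OPT}=\max_{|S|\le k}f(S)$. Throughout, $q(u)\ge q$ for all $u$, and $\beta=1-q$.

### 2.2 Influence Maximization from Logs

**Definition 1 (Log).** The *log* of an unseeded campaign is $(A,(Y_u)_{u\in V})$, where $Y_u$ is the number of nodes credited to $u$. We write $Y=\sum_uY_u$ for the number of adopters.

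The log contains all of $A$, including members that another source reached first.

**Definition 2 (Optimal Ratio).** A *learner* receives $V$, $k$, the probabilities $q(u)$ and $N$ independent logs. It returns a set $S$ of at most $k$ nodes. Let $\alpha(q,D)$ be the supremum of all $\alpha$ for which there are a learner and a constant $C$ such that, for every instance and every $k$,
$$N\ge C\,k^D\,\frac{n}{\mathrm{OPT}}\,\ln n \tag{1}$$
implies $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$.

The factor $n/\mathrm{OPT}$ also appears in the sample sizes of [15]. It is at most $1/q$ for BIM. For BPIM it is at most $n/q$, because $\sum_u\rho^B(\{u\})\ge\mathbb EY\ge qn$.

No comparable guarantee exists for the classical spread, which ignores self-activation. Take $K$ customers, each with $\lceil\ln^2K\rceil$ private in-neighbors that self-activate early. Add $K$ late nodes, one of which points to all customers. Let all edges be live and let $q(u)=q$. With probability $1-K^{-\omega(1)}$, every customer is claimed early, so polynomially many logs do not identify the special late node. Its classical spread is $K+1$, while every other node has spread at most $2$.

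### 2.3 Properties of the Objectives

Define a measure $\mu$ on subsets of $V$ as follows.

- For BIM, $\mu(R)=\sum_v\Pr[L(v)=R\text{ as a set, and }R\cap A=\emptyset]$.
- For BPIM, $\mu(R)=\sum_v\Pr[R^P(v)=R]$. Here $R^P(v)$ is the prefix of $L(v)$ ending at its first member of $A$, or the whole list if there is none.

These are the sets that the algorithms of [15] sample and store. Put $\mu_j(T)=\mu\{R:|R\cap T|>j\}$. In both problems
$$f(T)=f(\emptyset)+\mu_0(T),$$
so $f$ is nonnegative, monotone and submodular. Self-activation makes large overlaps geometrically rare.

**Lemma 1.** *For every $T$ there are numbers $f(T)\ge a_0\ge a_1\ge\dots\ge0$ with the following properties.*

1. *$\mu_j(T)\le\beta^ja_j$ for all $j$.*
2. *If $g\le1/q$ is a positive integer, $k\le|T|\le gk$, and $S$ is a uniform $k$-subset of $T$, then $\frac1g\sum_{j<g}a_j\le e^2\,\mathbb Ef(S)$.*

## 3 Algorithms

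### 3.1 Estimable Surrogates

For a polynomial $\pi$, define
$$f_\pi(T)=f(\emptyset)+\sum_{j\ge0}\pi(j)\,\mu_j(T).$$
The true objective corresponds to the sequence $1,0,0,\dots$ in place of $\pi$. The learner cannot sample from $\mu$, but it can estimate $f_\pi$ when $\pi$ has low degree.

**Lemma 2.** *Fix $q$, $D\ge4$, a polynomial $\pi$ of degree at most $D-4$, an integer $g\ge1$ and $\eta>0$. If (1) holds with a sufficiently large constant $C$, there are estimates $\hat f_\pi(T)$, each computable from the logs in polynomial time, such that with probability at least $1-\eta$,*
$$|\hat f_\pi(T)-f_\pi(T)|\le\eta\,\mathrm{OPT}/k\qquad\text{for all }|T|\le gk.$$

### 3.2 A Greedy Algorithm

A small relative error in $f_\pi$ would not justify greedy selection, because that error can exceed every marginal gain. We instead require $\pi\ge0$ and $\pi(0)=1$. Every marginal gain of $f_\pi$ is then at least the corresponding gain of $f$.

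**Lemma 3.** *Let $h\ge1$ be an integer and $\tau=1-\beta^h$. There is a nonnegative polynomial $\pi$ of degree at most $2h-2$ with*
$$\pi(0)=1,\qquad \beta^j\pi(j)\le1\ \text{ for all }j\ge0,\qquad \sum_{j\ge0}\beta^j\pi(j)=1/\tau.$$

**Algorithm 1 (Log-Greedy).** The input consists of the logs, the probabilities $q(u)$, and $k,q,D,\varepsilon$.

1. Set $h=\lfloor D/2\rfloor-1$, $\tau=1-\beta^h$, $g=\lfloor\tau^{-1/2}\rfloor$ and $\eta=\min\{\varepsilon/3,1/8\}$. Take $\pi$ from Lemma 3.
2. Start from $T=\emptyset$. Repeat $\min\{n,gk\}$ times: add the node $u\notin T$ that maximizes $\hat f_\pi(T\cup\{u\})$.
3. Let $S_1$ be the first $k$ nodes added, and let $S_2$ be a uniform $k$-subset of $T$.
4. Return the one with the larger guarantee in Theorem 2.

**Theorem 2.** *Fix $q$, $D\ge4$ and $\varepsilon>0$. Algorithm 1 runs in time polynomial in $n$ and $N$. If (1) holds with a sufficiently large $C=C(q,D,\varepsilon)$, then for both BIM and BPIM,*
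$$\mathbb Ef(S_1)\ge(1-1/e-\varepsilon)\,\tau\,\mathrm{OPT},\qquad \mathbb Ef(S_2)\ge\frac{\sqrt\tau}{70}\,\mathrm{OPT}.$$

Since $h\ge D/5$, we have $\tau\ge(1-1/e)\min\{1,qD/5\}$. Hence $\alpha(q,D)=\Omega(\min\{1,\sqrt{qD}\})$.

### 3.3 Approaching the Optimum

Dropping the sign condition on $\pi$ gives a more accurate surrogate.

**Lemma 4.** *For $D\ge7$ there is a polynomial $\pi$ of degree at most $D-4$, depending only on $q$ and $D$, such that for every instance and every $T$,*
$$|f_\pi(T)-f(T)|\le O_q(\beta^D/\sqrt D)\,f(T).$$

Maximizing its estimate over all $k$-sets gives the following.

**Theorem 3.** *For both problems and all $D\ge4$, $\;1-\alpha(q,D)=O_q(\beta^D/\sqrt D)$.*

## 4 Limits of Learning from Logs

### 4.1 Hard Instances

A *profile* is a nonzero, nonnegative, finitely supported sequence $\nu=(\nu_r)_{r\ge1}$. Put
$$|\nu|=\sum_r\nu_r,\qquad F_\nu(t)=\sum_r\nu_r\big(1-(1-t)^r\big).$$
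Let $m=D+4$. Two profiles $\nu,\nu'$ are *matched* if $F_\nu-F_{\nu'}$ has a zero of order at least $m$ at $t=q$.

Fix matched profiles, an integer $g\ge1$, and $\chi\in\{0,1\}$, where $\chi=1$ is allowed only if $g=2$. These stay fixed as $k\to\infty$. We define instances $I_1,\dots,I_g$.

There are $g$ groups $G_1,\dots,G_g$ of $k$ *candidates* each. In $I_i$, group $G_i$ has profile $\nu$ and all other groups have profile $\nu'$. Write $\nu^{(j)}$ for the profile of $G_j$, and $F_j=F_{\nu^{(j)}}$.

Each $r$-subset $B$ of $G_j$ with $\nu_r^{(j)}>0$ is a *type*, of weight $w_B=\nu^{(j)}_r/\binom kr$. If $\chi=1$, each pair with one member in each group is also a type, of weight $1/k^2$. The total weight is $w=|\nu|+(g-1)|\nu'|+\chi$.

Let $M=k^c$ for a large constant integer $c$. The remaining nodes and the edges are as follows.

| Nodes | Number | In-neighbors | Edge probability |
|---|---|---|---|
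| relays of type $B$ | $\lfloor Mw_B\rfloor$ | members of $B$ | $1$ |
| hubs | $k^2$ | all relays | $1/M$ |
| followers | $M^4$ per hub | their hub | $1$ |
| noise nodes | $M^3$ per candidate | their candidate | $1/2$ |

Every node self-activates with probability $q$. Self-activation delays are uniform on $[4,4+M^{-2}]$ for candidates and on $[0,1]$ for other nodes. Propagation delays are uniform on $[0,1/M]$ for edges into relays and on $[0,1]$ for other edges. The number of relays does not depend on $i$, so the instances share one node set.

The relays encode the profiles, and the followers carry almost all of the value. The noise nodes hide how many relays each candidate wins.

For a set $S$ of candidates, let $t_j=|S\cap G_j|/k$ and $s_j=q+\beta t_j$. Define $\kappa=\beta^2e^{-qw}$ and
$$\Lambda=\beta\Big[\sum_jF_j(s_j)+\chi\big(1-(1-s_1)(1-s_2)\big)\Big],$$
$$\Lambda_S=\beta\Big[\sum_jF_j(s_j)\frac{t_j}{s_j}+\chi\Big(t_1\big(1-\tfrac{s_2}2\big)+t_2\big(1-\tfrac{s_1}2\big)\Big)\Big].$$

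**Lemma 5.** *For sufficiently large $c$, the following hold as $k\to\infty$.*

1. *Removing the non-candidates from a set of at most $k$ seeds loses $o(n)$. Uniformly over sets $S$ of candidates,*
$$\frac{\sigma^B(S)}n=1-\kappa e^{-\Lambda}+o(1),\qquad \frac{\rho^B(S)}n=\kappa(1-e^{-\Lambda})\frac{\Lambda_S}{\Lambda}+o(1).$$
2. *The laws of $O(k^D\ln k)$ logs under any two of the instances have total variation distance $o(1)$.*

In particular $\mathrm{OPT}=\Theta(n)$ and $\ln n=O(\ln k)$, so part 2 covers the right side of (1) for every constant $C$.

### 4.2 Results

It remains to find matched profiles whose masses differ substantially.

**Lemma 6.**

1. *If $\zeta=46mq\le1$, there are matched profiles with $\nu_1\ge1$, $|\nu|\le1+\zeta$ and $|\nu'|\le\zeta$.*
2. *For all $q$ and $D$, there are matched profiles with $\dfrac{|\nu|-|\nu'|}{|\nu|+|\nu'|}=\Omega_q(\beta^m/\sqrt m)$.*

The first pair hides one good group among about $\zeta^{-1/2}$ groups. We use the second pair with two groups and $\chi=1$. The types that join the groups penalize splitting the budget, so the learner has to guess which group is better.

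**Theorem 4.** *For both problems and all $D\ge4$, $\;\alpha(q,D)=O(\sqrt{qD})$ and $1-\alpha(q,D)=\Omega_q(\beta^D/\sqrt D)$.*

Theorems 2, 3 and 4 together prove Theorem 1.

## 5 Conclusion and Future Work

When every user self-activates with known probability at least a constant $q$, polynomially many logs suffice for near-optimal seeding in BIM and BPIM. We have determined how the degree of the polynomial governs the ratio. Our hard instances are directed and use delays on several scales. It remains open whether undirected networks, or identical delay distributions, allow smaller exponents. It is also open what can be done when the log omits self-activated users who were reached first by someone else.

## Appendix: Proofs of Theorems and Lemmas

For $\theta\in(0,1)$, let $b_\theta(z)=(\theta-z)/(1-\theta z)$. This function has modulus $1$ on the unit circle, and $b_\theta(\infty)=1/\theta$. We use three known inequalities.

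- **F. Wiener** (see [9]). If $\sum_jc_jz^j$ has modulus at most $1$ in the unit disc, then $|c_j|\le1-|c_0|^2$ for $j\ge1$.
- **Szehr–Zarouf** [16, Lemma 1]. There is $K(\theta)$ such that, for all $d\ge1$, every Taylor coefficient of $(1-z^2)b_\theta(z)^d$ has modulus at most $K(\theta)/\sqrt d$.
- **Newman** [13]. If $\psi(x)=c_0+\sum_{l=1}^mc_le^{-\lambda_lx}$ with real $c_l$ and distinct $\lambda_l>0$, then $\sup_{x\ge0}|\psi'|\le11(\sum_l\lambda_l)\sup_{x\ge0}|\psi|$.

We also use a consequence of partial fractions.

**(PF)** Suppose a rational function vanishes at infinity and its only pole is at $1/\theta$, of order at most $d$. Then its Taylor coefficients are $\theta^jp(j)$, $j\ge0$, for a polynomial $p$ of degree less than $d$.

### Proof of Lemma 1

For BIM, let $a_j=\sum_v\Pr[|L(v)\cap T|>j]$. This sequence is nonincreasing, and $a_0\le f(T)$. A list with more than $j$ members avoids $A$ with probability at most $\beta^{j+1}$, which gives part 1.

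For BPIM, condition on $L(v)$. A member of $T$ in the list belongs to $R^P(v)$ exactly when no earlier node is in $A$. For the next member of $T$ to belong too, the former must also be outside $A$. This is an independent event of probability at most $\beta$. Thus $\mu_{j+1}(T)\le\beta\mu_j(T)$, and we take $a_j=\beta^{-j}\mu_j(T)$.

For part 2, $S$ meets a given $r$-subset of $T$ with probability at least
$$1-(1-1/g)^r=\frac1g\sum_{j<r}(1-1/g)^j\ge\frac{\min\{r,g\}}{eg}.$$
For BIM, apply this to $L(v)\cap T$ to get $\mathbb Ef(S)\ge\frac1{eg}\sum_{j<g}a_j$. For BPIM, apply it to $R^P(v)\cap T$ to get $\mathbb Ef(S)\ge\frac1{eg}\sum_{j<g}\beta^ja_j$. Since $q\le1/g$, we have $\beta^j\ge1/e$ for $j<g$. ∎

### Proof of Lemma 2

Write $\sum_{j<r}\pi(j)=\sum_{i=1}^{D-3}c_i\binom ri$. Then
$$f_\pi(T)=f(\emptyset)+\sum_{i=1}^{D-3}c_i\sum_{J\subseteq T,\,|J|=i}\mu\{R:R\supseteq J\}. \tag{2}$$

*An unbiased estimator.* Let $\xi_u=1-\mathbb I\{u\in A\}/q(u)$ and $\xi_J=\prod_{u\in J}\xi_u$. The $\xi_u$ are independent and centered, with $|\xi_u|\le1/q$ and $\mathbb E\xi_u^2\le1/q$. For fixed sets $B$ and $J$,
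$$\mathbb E\big[\xi_J\,\mathbb I\{B\cap A=\emptyset\}\big]=\mathbb I\{J\subseteq B\}\Pr[B\cap A=\emptyset]. \tag{3}$$

For BIM, apply (3) with $B=L(v)$, conditionally on the lists. For nonempty $J$ this gives
$$\mu\{R\supseteq J\}=-\mathbb E[Y\xi_J].$$
Also $f(\emptyset)=\mathbb EY$.

For BPIM, $f(\emptyset)=0$. Let $u\in L(v)$ and let $B$ be the set of its predecessors in the list. Node $v$ is credited to $u$ exactly when $u\in A$ and $B\cap A=\emptyset$. A set $J\ni u$ lies in $R^P(v)$ with last member $u$ exactly when $J\setminus\{u\}\subseteq B$ and $B\cap A=\emptyset$. Hence (3) gives
$$\mu\{R\supseteq J\}=\sum_{u\in J}\mathbb E[Y_u\,\xi_{J\setminus\{u\}}]/q(u).$$

Substituting into (2) yields, in each problem, an unbiased estimator $Z$ of $f_\pi(T)$ from one log.

*Its second moment.* Let $\Xi_i(T)=\sum_{J\subseteq T,|J|=i}\xi_J$. By orthogonality, $\mathbb E\,\Xi_i(T)^2\le(gk/q)^i$. For $u\in T$,
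$$\Xi_{i-1}(T\setminus\{u\})=\sum_{l<i}(-\xi_u)^l\,\Xi_{i-1-l}(T).$$
Let $Y'=Y$ for BIM and $Y'=\sum_{u\in T}Y_u$ for BPIM. In both cases,
$$|Z|\le O(1)\cdot Y'\sum_{i=0}^{D-3}|\Xi_i(T)|.$$
Replacing $A$ by $A\cup T$ cannot decrease $Y'$. So $\mathbb E[Y'\mid A\cap T]\le f(T)\le g\,\mathrm{OPT}$, where the last step is subadditivity. Since $Y'\le n$ and each $\Xi_i(T)$ depends only on $A\cap T$, we obtain $\mathbb EZ^2=O(k^{D-3}\,n\,\mathrm{OPT})$.

*Concentration.* By Chebyshev's inequality, the mean of a batch of $O(k^{D-1}n/\mathrm{OPT})$ logs has error at most $\eta\,\mathrm{OPT}/k$ with probability at least $3/4$. The median of $O(k\ln n)$ batch means fails with probability at most $\eta(n+1)^{-gk}$. A union bound over $T$ finishes the proof. The learner divides its logs evenly among the batches, so it need not know $\mathrm{OPT}$. ∎

### Proof of Lemma 3

Let $\theta=\sqrt\beta$ and $b_\theta^h=\sum_jc_jz^j$. Then $c_0=\theta^h$, so $1-c_0^2=\tau$. Parseval's identity gives $\sum_jc_j^2=1$, and Wiener's inequality gives $|c_j|\le\tau$ for $j\ge1$.

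The function $1-c_0b_\theta^h$ vanishes at infinity. By (PF), its coefficients are $\tilde c_j=\theta^jp(j)$ with $\deg p<h$. They satisfy
$$\tilde c_0=\tau,\qquad|\tilde c_j|\le\tau,\qquad\sum_j\tilde c_j^{\,2}=\tau^2+c_0^2\tau=\tau.$$
Take $\pi=p^2/\tau^2$, so that $\beta^j\pi(j)=\tilde c_j^{\,2}/\tau^2$. ∎

### Proof of Theorem 2

The algorithm computes $O(gkn)$ estimates. Condition on the event of Lemma 2. For $u\notin T$,
$$f_\pi(T\cup\{u\})-f_\pi(T)=\sum_{R\ni u}\mu(R)\,\pi(|R\cap T|)\ge f(T\cup\{u\})-f(T).$$
By submodularity of $f$, a greedy step from $T$ therefore increases $f_\pi$ by at least
$$\big((1-2\eta)\mathrm{OPT}-f(T)\big)/k. \tag{4}$$
Lemmas 1 and 3 also give
$$f(T)\le f_\pi(T)\le f(T)\Big(1+\sum_{j\ge1}\beta^j\pi(j)\Big)=f(T)/\tau. \tag{5}$$

*The set $S_1$.* By (5), we may replace $f(T)$ by $f_\pi(T)$ in (4). The usual greedy recursion yields $f_\pi(S_1)\ge(1-1/e)(1-2\eta)\mathrm{OPT}$. Now use $f(S_1)\ge\tau f_\pi(S_1)$ and multiply by the success probability $1-\eta$.

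*The set $S_2$.* Let $T$ be the final set. If $f(T)\ge\mathrm{OPT}/2$, then
$$\mathbb Ef(S_2)\ge f(T)/g\ge\sqrt\tau\,\mathrm{OPT}/2.$$
Otherwise $T\ne V$, so there were $gk$ steps. By (4), each gained at least $\mathrm{OPT}/(4k)$. Hence, with $p_j=\tau\beta^j\pi(j)$,
$$\frac{\tau g}{4}\,\mathrm{OPT}\le\tau\sum_j\pi(j)\mu_j(T)\le\sum_jp_ja_j .$$
The $p_j$ are nonnegative, sum to $1$, and are at most $\tau\le1/g$. As $a_j$ is nonincreasing, the last sum is at most $\frac1g\sum_{j<g}a_j$. Since $g\le1/\tau\le1/q$, Lemma 1 bounds this by $e^2\,\mathbb Ef(S_2)$.

Finally $g\ge1/(2\sqrt\tau)$, so $\mathbb Ef(S_2)\ge\sqrt\tau\,\mathrm{OPT}/(8e^2)$ in both cases. Multiplying by $1-\eta\ge7/8$ gives the claim. ∎

### Proof of Lemma 4

Let $d=D-6$ and
$$\Psi(z)=\beta^{d+3}\,\frac{(1-z)(1-z^2)\,b_\beta(z)^d}{(1-\beta z)^3}=\sum_j\epsilon_jz^j .$$
Then $\Psi(\infty)=-1$. By (PF), the coefficients of $1+\Psi$ are $\beta^j\pi(j)$ with $\deg\pi\le d+2=D-4$. Consequently
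$$f_\pi(T)-f(T)=\sum_j\epsilon_j\beta^{-j}\mu_j(T). \tag{6}$$

The partial sums $E_j=\epsilon_0+\dots+\epsilon_j$ are the coefficients of $\Psi(z)/(1-z)$. The coefficients of $(1-\beta z)^{-3}$ are positive and sum to $q^{-3}$. So the Szehr–Zarouf inequality gives
$$|E_j|\le\delta:=\beta^{d+3}q^{-3}K(\beta)/\sqrt d,\qquad|\epsilon_j|\le2\delta .$$

Take $a_j$ as in the proof of Lemma 1. For BPIM, (6) equals $\sum_j\epsilon_ja_j=\sum_jE_j(a_j-a_{j+1})$, which has modulus at most $\delta a_0$.

For BIM, $\mu\{|R\cap T|=r\}\le\beta^r(a_{r-1}-a_r)$ for $r\ge1$. So (6) has modulus at most
$$\sum_{r\ge1}(a_{r-1}-a_r)\sum_{j<r}\beta^{r-j}|\epsilon_j|\le\frac{2\delta}q\,a_0 .$$
In both cases $a_0\le f(T)$. ∎

### Proof of Theorem 3

For $D<7$ the claim is trivial. Otherwise, return the $k$-set that maximizes $\hat f_\pi$, with $\pi$ from Lemma 4. Let $\delta'$ be the relative error in that lemma. On the event of Lemma 2, every $k$-set is valued within $(\delta'+\eta)\mathrm{OPT}$ of its true value. The expected ratio is therefore at least $1-2\delta'-3\eta$, and $\eta>0$ is arbitrary. ∎

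### Proof of Lemma 5

Constants here may depend on $q$, $g$ and the profiles. Exponents written $O(1)$ do not depend on $c$.

**Step 1: early events.** Let $\mathcal E$ consist of:

- the self-activation coins and delays of all non-candidates;
- the states and delays of the edges leaving self-activated relays;
- the delays of the edges into followers.

The law of $\mathcal E$ is the same in every $I_i$. All propagation started by non-candidates ends by time $3$, before any candidate acts. So $\mathcal E$ determines the credit of every non-candidate.

Call a non-candidate *free* if it is not self-activated. Call a hub *open* if it is free and has no live edge from a self-activated relay. Let $X$ be the set of candidates that are seeded or self-activated. It is independent of $\mathcal E$.

The *winner* of a hub is the member of $X$ that reaches it first through a free relay, or $\bot$ if there is none. An open hub and its free followers are credited to its winner. They stay inactive if the winner is $\bot$.

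**Step 2: the law of the winners.** For $u\in X$, put
$$\lambda_u=\beta\sum_{B\ni u}\frac{w_B}{|B\cap X|},\qquad\lambda=\sum_{u\in X}\lambda_u=\beta\sum_{B\cap X\ne\emptyset}w_B .$$
Let $Q_X$ give probability $e^{-\lambda}$ to $\bot$ and $(1-e^{-\lambda})\lambda_u/\lambda$ to each $u\in X$. We claim that for each fixed $X$, up to total variation error $k^{O(1)}M^{-1/2}$, the winners are independent draws from $Q_X$, independent of $\mathcal E$.

The number $n_B$ of free relays of type $B$ satisfies $\mathbb E|n_B/M-\beta w_B|=O(M^{-1/2})$. Given $\mathcal E$, the number of live edges from these relays to a given hub is $\mathrm{Bin}(n_B,1/M)$, independently over types and hubs. This law is within $|n_B/M-\beta w_B|+O(1/M)$ of $\mathrm{Poisson}(\beta w_B)$. There are $k^{O(1)}$ pairs of a type and a hub, so all these counts may be replaced by independent Poisson variables within the claimed error.

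Except with probability $k^{O(1)}/M$, the following also hold:

- no relay has two live outgoing edges;
- the delays of the live edges into each hub differ pairwise by more than $2/M$;
- at each relay with a live outgoing edge, the incoming delays differ pairwise by more than $M^{-2}$.

In this event, the winner of a hub is found by two choices. First, take the fastest live edge into the hub from a free relay whose type meets $X$. Second, take the fastest edge from $X$ into that relay. Given the live edges, both choices are uniform. They are independent across hubs when no relay is shared. With Poisson counts, this procedure produces $Q_X$, which proves the claim.

**Step 3: values.** We have $n=(1+o(1))k^2M^4$. For $c\ge2$, each non-candidate reaches $O(M^4)$ nodes in expectation. So $k$ such seeds add $o(n)$.

Let $S$ consist of candidates. Then $|X\cap G_j|/k-s_j\to0$ in probability, uniformly in $S$. Put
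$$\varphi_j(X)=\sum_{B\subseteq G_j,\ B\cap X\ne\emptyset}w_B,$$
so that $\varphi_j(X)-F_j(s_j)\to0$.

By symmetry, the types inside $G_j$ contribute $\beta\varphi_j(X)/|X\cap G_j|$ to $\lambda_u$ for each $u\in X\cap G_j$. If $\chi=1$, the joining types contribute $\frac\beta k\big(1-\frac{|X\cap G_2|}{2k}\big)$ for $u\in X\cap G_1$, and symmetrically for $G_2$. Hence $\lambda-\Lambda\to0$ and $\sum_{u\in S}\lambda_u-\Lambda_S\to0$ in probability. Also $\Lambda$ is bounded away from $0$, since $s_j\ge q$.

A follower is free and has an open hub with probability $\kappa+o(1)$. Otherwise it is active and credited to a non-candidate. Step 2 now gives both formulas of part 1.

**Step 4: reducing the log to the winners.** Take $S=\emptyset$. For $u\in X$,
$$Y_u=1+U_u+U_u'+\sum_{\text{open hubs won by }u}(1+\text{number of free followers}).$$
Here $U_u=O(M)$ counts relays and $U_u'$ counts noise nodes.

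Given everything except the edges into noise nodes, the $U_u'$ are independent binomials with parameter $1/2$. Except with exponentially small probability, each has at least $\beta M^3/2$ trials. Shifting such a binomial by $1$ changes its law by $O(M^{-3/2})$ in total variation. So deleting all the terms $U_u$ changes the law of the log by $O(kM^{-1/2})$.

Thus, up to error $k^{O(1)}M^{-1/2}$, a log is a function of $\mathcal E$, $X$ and $k^2$ independent draws from $Q_X$. This function does not depend on $i$. Choose $c$ so that the error is $O(k^{-D-1})$. Summed over all logs, it is $o(1)$.

**Step 5: comparing the instances.** A draw from $Q_X$ can be generated as follows.

1. For each $j$, create $\mathrm{Poisson}(\beta\varphi_j(X))$ points, each labeled by a uniform member of $X\cap G_j$.
2. For each joining type $B$ that meets $X$, create $\mathrm{Poisson}(\beta w_B)$ points, each labeled by a uniform member of $B\cap X$.
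3. Return the label of a uniform point, or $\bot$ if there is none.

Only the $g$ Poisson means in item 1 depend on $i$.

Let $\Delta(X)$ be the difference between the values of $\varphi_j(X)$ under $\nu$ and under $\nu'$. It is a symmetric function, of bounded degree, of the bits $x_u=\mathbb I\{u\in X\}$ for $u\in G_j$. Write
$$\Delta=\sum_{J\subseteq G_j}d_{|J|}\prod_{u\in J}(x_u-q).$$
Taking expectations with independent Bernoulli($t$) bits gives
$$F_\nu(t)-F_{\nu'}(t)=\sum_ld_l\binom kl(t-q)^l .$$
The left side does not depend on $k$. So $d_l=O(k^{-l})$, and $d_l=0$ for $l<m$ because the profiles are matched. In a log the bits are Bernoulli($q$), and orthogonality gives
$$\mathbb E\Delta^2=\sum_{l\ge m}d_l^2\binom kl(q\beta)^l=O(k^{-m}).$$

The squared Hellinger distance between Poisson laws with means $x,y>0$ is at most $(\sqrt x-\sqrt y)^2\le(x-y)^2/\max\{x,y\}$. If $X\cap G_j=\emptyset$, both means are zero. Otherwise one of them is at least $\beta|\nu|/k$. So the squared distance is $O(k\Delta^2)$.

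Squared Hellinger distance is subadditive over independent coordinates and does not increase under processing. Also, $(\mathcal E,X)$ has the same law in all instances. Summing over groups, $k^2$ hubs and $O(k^D\ln k)$ logs gives $O(k^{D+3-m}\ln k)=o(1)$. This proves part 2. ∎

### Proof of Lemma 6

For a real sequence $\omega$, let $\omega^+$ and $\omega^-$ be its positive and negative parts.

**Part 1.** Let $\mathcal S$ be the span of the functions
$$\psi_l(x)=\frac{\partial^l}{\partial t^l}\big(1-(1-t)^x\big)\Big|_{t=q},\qquad0\le l<m.$$
Each $\psi\in\mathcal S$ vanishes at $0$. It has the form $c_0+e^{-\lambda x}p(x)$, where $\deg p<m$ and $\lambda=-\ln\beta\le2q$.

As $\epsilon\to0$, the function $e^{-\lambda x}((1-e^{-\epsilon x})/\epsilon)^l$ tends to $x^le^{-\lambda x}$ uniformly on $[0,\infty)$, together with its derivative. Newman's inequality therefore yields
$$\sup|\psi'|\le22mq\sup|\psi|.$$
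Every $x\ge0$ is within $1/2$ of a nonnegative integer, and $22mq\le1$. Hence $\sup|\psi|\le2\sup_{r\ge1}|\psi(r)|$, with $r$ ranging over integers. It follows that
$$|\psi(1)|\le44mq\,\sup_{r\ge1}|\psi(r)| .$$

Since $\mathcal S$ is finite-dimensional, compactness gives an $r_0$ such that $|\psi(1)|\le\zeta\max_{1\le r\le r_0}|\psi(r)|$ for all $\psi\in\mathcal S$. By the Hahn–Banach theorem there is $\omega\in\mathbb R^{r_0}$ with $\|\omega\|_1\le\zeta$ and $\psi(1)=\sum_r\omega_r\psi(r)$ on $\mathcal S$.

Let $\nu$ be $\omega^-$ plus a unit mass at $r=1$, and let $\nu'=\omega^+$. Taking $\psi=\psi_l$ shows that $F_\nu^{(l)}(q)=F_{\nu'}^{(l)}(q)$ for $l<m$. In particular $\nu'\ne0$.

**Part 2.** Write $b_\beta^m=\sum_jc_jz^j$. On the unit circle $|b_\beta'|\le2/q$. Parseval's identity gives $\sum c_j^2=1$ and $\sum j^2c_j^2\le(2m/q)^2$. Applying Cauchy–Schwarz separately to $j\le m$ and $j>m$,
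$$\sum_j|c_j|\le\sqrt{m+1}+\frac{2m}{q}\cdot\frac1{\sqrt m}=O_q(\sqrt m).$$

Let $H(z)=(1-z)(\beta-z)^mp(z)$, where $p$ is a Taylor polynomial of $(1-\beta z)^{-m}$. As $\deg p$ grows, the coefficients of $H$ converge in $\ell_1$ to those of $(1-z)b_\beta^m$. So we can fix $p$ such that their $\ell_1$ norm is $O_q(\sqrt m)$.

Since $H(1)=0$, we can write $H(z)=\sum_{r\ge1}\omega_r(1-z^r)$. Then $\|\omega\|_1=O_q(\sqrt m)$ and $\sum_r\omega_r=H(0)=\beta^m$. Take $\nu=\omega^+$ and $\nu'=\omega^-$. The difference $F_\nu(t)-F_{\nu'}(t)=H(1-t)$ vanishes to order at least $m$ at $q$. As $\nu\ne0$, this also shows $\nu'\ne0$. ∎

### Proof of Theorem 4

Fix a learner and a constant $C$. Give the learner $N=O(k^D\ln k)$ logs, with $N$ satisfying (1) in every $I_i$. By Lemma 5, the laws of its output in the different instances differ by $o(1)$. We may assume that the output consists of exactly $k$ candidates, because removing the other nodes and filling up loses $o(n)$.

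**The bound on $\alpha$.** If $\zeta=46mq>1$, then $qD>1/92$ and there is nothing to prove. Otherwise use the profiles of Lemma 6(1), with $g=\lfloor\zeta^{-1/2}\rfloor$ and $\chi=0$. Then $w\le1+g\zeta\le2$.

In $I_i$, the set $S=G_i$ has $\beta\le\Lambda_S\le\Lambda\le2$. So $\mathrm{OPT}\ge\rho^B(G_i)=\Omega(n)$, with an absolute constant.

For any output $S$ we have $\Lambda\le s_i+g\zeta\le q+t_i+\sqrt\zeta$. Since $1-\kappa\le4q$,
$$f(S)/n\le\sigma^B(S)/n\le5q+t_i+\sqrt\zeta+o(1).$$
Because $\sum_jt_j=1$, there is an $i$ for which $\mathbb Et_i\le1/g+o(1)\le2\sqrt\zeta+o(1)$ in $I_i$. The ratio on that instance is $O(\sqrt\zeta)=O(\sqrt{qD})$.

**The bound on $1-\alpha$.** Use the profiles of Lemma 6(2), with $g=2$ and $\chi=1$. Scale them so that $|\nu|+|\nu'|=\gamma$, where $\gamma\le1$ will depend only on $q$. Then $\beta^2e^{-2}\le\kappa\le1$.

Let $W(t)$ be the limit of $f(S)/n$ in $I_1$ when $(t_1,t_2)=(t,1-t)$. The limit in $I_2$ is $W(1-t)$. Put
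$$p=t(1-t),\qquad x=\sum_jF_j(s_j),\qquad y=\sum_jF_j(s_j)\,t_j/s_j .$$
Then $0\le y\le x\le\gamma$, and
$$\Lambda=\beta(1-\beta^2p+x),\qquad\Lambda_S=\beta(1-q/2-\beta p+y).$$
Both $x$ and $y$ are $O_q(\gamma)$-Lipschitz in $t$, because $s_j\ge q$ and $r\beta^{r-1}\le1/q$ for all $r$.

*Splitting the budget does not help.* Regard the formulas of Lemma 5 as smooth functions of independent variables $(p,x,y)$. At $x=y=0$, the derivative of $\Lambda$ in $p$ is negative. The derivative of $\Lambda_S/\Lambda$ has the sign of $\beta^2(1-q/2)-\beta$, which is also negative.

By continuity, for small $\gamma$ both formulas have $p$-derivative at most $-c_q<0$ on $[0,1/4]\times[0,\gamma]^2$. Their other partial derivatives are $O_q(1)$. Hence, once $\gamma=\gamma(q)$ is small enough,
$$W(t)\le W(0)-c_q\,t/2+O_q(\gamma)\,t\le W(0)\qquad\text{for }t\le1/2. \tag{7}$$

*The wrong group loses.* Let $F=F_\nu(q)=F_{\nu'}(q)$. At $t=1$ we have $(p,x,y)=(0,|\nu|+F,|\nu|)$. At $t=0$ we have $(p,x,y)=(0,|\nu'|+F,|\nu'|)$. So both $\Lambda$ and $\Lambda_S$ are larger at $t=1$, by $\beta(|\nu|-|\nu'|)$.

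At both points, $\Lambda\le2$ and $1/4\le\Lambda_S/\Lambda\le1$. The ratio $\Lambda_S/\Lambda$ is therefore no smaller at $t=1$. For both objectives,
$$W(1)-W(0)\ge\tfrac14\kappa e^{-2}\beta\,(|\nu|-|\nu'|)=\Omega_q(\beta^D/\sqrt D). \tag{8}$$

*Conclusion.* We have $\Pr_{I_1}[t\le1/2]+\Pr_{I_2}[t\ge1/2]\ge1-o(1)$. By (7), in one of the two instances the learner loses at least $(W(1)-W(0)-o(1))\,n$ with probability at least $1/2-o(1)$. Since $\mathrm{OPT}\le n$, letting $k\to\infty$ and using (8) proves the claim. ∎
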